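# THE COMPLEXITY OF IDENTIFIABLE SUPERSETS OF RECURSIVE FUNCTION SETS

Claude

*Autonomous unpublished manuscript*

Klette [10] measures an identification problem against the identifiable sets that contain it. He treats finite identification and identification in the limit. We treat teams of strategies, identification with finitely many anomalies, and behaviourally correct identification. A superset is classified in two ways:

(A) by the place of its index set in the arithmetical hierarchy, and

(B) by its own place in the arithmetical hierarchy of function sets.

The two classifications disagree. Under (B), teams of $n$ strategies identifying in the limit require exactly level $2n$ of the difference hierarchy over $\Pi_2$. Under (A), level 3 suffices for every $n$, and it is necessary for $n\ge 2$. The other two types require $\Sigma_3$ under both classifications. For all these types (with teams of at least two) we determine Klette's spectrum up to limiting recursive reducibility.

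## 1. Introduction

We keep the notation of [10] and [13]. Thus $\mathcal F$ and $\mathcal R$ are the sets of total and of total recursive functions, $D_z$ is the domain of $\varphi_z$, and $g^t$ codes $g(0),\dots,g(t)$. For $U\subseteq\mathcal R$ put $\Omega U=\{z\mid\varphi_z\in U\}$, and let $\Theta N=\Omega\mathcal R$. Pairs are coded by $\langle x,y\rangle$, with first projection $\pi_1$. A *string* is a finite sequence of numbers, and juxtaposition denotes concatenation.

**Definition 1.** For a strategy $F\in\mathcal R$ let
$$\begin{aligned}
L(F)&=_{\rm df}\{g\in\mathcal R\mid a=\lim\nolimits_t F(g^t)\text{ exists and }\varphi_a=g\},\\
L^*(F)&=_{\rm df}\{g\in\mathcal R\mid a=\lim\nolimits_t F(g^t)\text{ exists and }\varphi_a=_{\rm a.e.}g\},\\
L^\infty(F)&=_{\rm df}\{g\in\mathcal R\mid \varphi_{F(g^t)}=g\text{ for almost all }t\}.
\end{aligned}$$
The subsets of these sets form the types $\mathrm{GN}$, $\mathrm{GN}^*$ and $\mathrm{GN}^\infty$, also called EX, EX$^*$ and BC. The type of finite identification is $\mathrm{GN}_e$. For a type $\mathscr U$, the *team type* $n\cdot\mathscr U$ consists of the unions of $n$ sets from $\mathscr U$. Finally, $\mathscr T=_{\rm df}\bigcup_n n\cdot\mathrm{GN}^\infty$.

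A *predictor* is a partial recursive function $G$ on strings. Let $\Pr(G)$ be the set of $g\in\mathcal R$ with $G(g(0)\dots g(t))=g(t+1)$ for almost all $t$. The following facts are known [12], [5], [11]:

(1) $U\in\mathrm{GN}^\infty$ iff $U\subseteq\Pr(G)$ for some predictor $G$. Moreover $\mathrm{GN}\subseteq\mathrm{GN}^*\subseteq\mathrm{GN}^\infty$.

(2) For $\frac1{n+1}<p\le\frac1n$, a set is identifiable in the limit by a probabilistic strategy with probability at least $p$ iff it lies in $n\cdot\mathrm{GN}$.

By (2), our results on teams cover every success probability $0<p\le\frac12$.

**Definition 2.** $\mathcal B_{2n}$ consists of the unions of $n$ differences of $\Pi_2$ sets. For $\mathcal B_{2n+1}$ one further $\Pi_2$ set is added to the union. The classes $\mathcal B_k^{\rm(fn)}$ are formed in the same way from the $\Pi_2^{\rm(fn)}$ subsets of $\mathcal F$.

In both hierarchies we use Hausdorff's normal form (cf. [6]):

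(3) A set has level $k$ iff there are $\Pi_2$ sets $P_1\supseteq\dots\supseteq P_k$ such that it consists of the points lying in an odd number of them.

Klette proved that $\Omega L(F)\le_1\Omega\mathrm{Bound}\in\mathcal B_2$, and that every set in $\mathrm{GN}_e$ has a superset in $\mathrm{GN}_e$ with index set in $\mathcal B_1=\Pi_2$. Counting quantifiers gives:

(4) $L^*(F)$ and $L^\infty(F)$ lie in $\Sigma_3^{\rm(fn)}$, and their index sets lie in $\Sigma_3$.

For a $\Pi_2$ set $P\subseteq N$ we fix a recursive relation "$P$ *signals* for $x$ at stage $s$" such that $x\in P$ iff there are infinitely many signals for $x$.

**Example 1.** For $P,Q\in\Pi_2$, the set $\{x0^\omega\mid x\in P-Q\}$ has the form $L(F)$. The strategy proposes a program which prints one more value of $x0^\omega$ at each signal of $P$, and it changes to a new copy of that program at each signal of $Q$. So the index set of $L(F_1)\cup\dots\cup L(F_n)$ can be $\mathcal B_{2n}$-complete. But these sets lie inside the trivially identifiable set $\{x0^\omega\mid x\in N\}$. The spectrum discards complexity of this accidental kind.

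**Definition 3.** Klette's *spectrum* of a type $\mathscr U$ is
$$\mathrm{Sp}(\mathscr U)=\{d_1(\Omega U)\mid \emptyset\ne U\in\mathscr U\ \&\ \forall V\,[U\subseteq V\in\mathscr U\to\Omega U\le_1\Omega V]\}.$$
Write $A\le_{\lim}B$ if $A=f^{-1}(B)$ for a total limiting recursive (that is, $\emptyset'$-recursive) function $f$. The *limit spectrum* $\mathrm{Sp}_{\lim}(\mathscr U)$ is defined in the same way from $\le_{\lim}$ and its degrees $d_{\lim}$. For a class $\Gamma$ of subsets of $N$ put
$$[\Gamma]=_{\rm df}\{d_{\lim}(X\times\Theta N)\mid \emptyset\ne X\in\Gamma\}.$$

The classes $\mathcal B_k$ and $\Sigma_3$ are closed downwards under $\le_{\lim}$ and under products with $\Theta N$. The factor $\Theta N$ cannot be avoided, because

(5) $\Omega V\times\Theta N\equiv_1\Omega V$ for $\emptyset\neq V\subseteq\mathcal R$.

For the nontrivial reduction, send $(z,y)$ to a program which outputs $\varphi_z(t)$ once $\varphi_y(t)$ has converged.

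Our main results are collected in the following table.

| Type | (A): limit spectrum | (B): level of the supersets |
|---|---|---|
| $n\cdot\mathrm{GN}$, $n\ge2$ | $[\mathcal B_3]$ | $\mathcal B_{2n}^{\rm(fn)}$ |
| $\mathrm{GN}^*$ | $[\Sigma_3]$ | $\Sigma_3^{\rm(fn)}$ |
| $n\cdot\mathrm{GN}^\infty$, $n\ge1$ | $[\Sigma_3]$ | $\Sigma_3^{\rm(fn)}$ |

An entry in the last column means that every set of the type has a superset of the same type at this level, and that some set has none at the dual level.

For the original spectrum we decide the complete degrees of $\mathcal B_3,\mathcal B_4,\dots$ and $\Sigma_3$. All of them belong to $\mathrm{Sp}(\mathrm{GN}^\infty)$, and none belongs to any $\mathrm{Sp}(n\cdot\mathrm{GN})$. We do not describe all the 1-degrees in these spectra.

The closest earlier work besides [10] is that of Brandt [4]. She obtained identifiable supersets with index sets in $\Sigma_3\cap\Pi_3$ for one strategy identifying partial recursive functions. Beros [2] classified a different object, the set of codes of learnable families.

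We use several known ideas:

- identification from a bound on the index, due to Freivalds and Wiehagen [8];
- the observation of Hoyrup and Rojas [9] that a program helps to decide a property by supplying such a bound;
- nested diagonalization against a team, as in Smith [14];
- leaving values undefined for a later diagonalization, as in Case and Smith [5];
- effective category, applied to identifiable sets in [7].

## 2. Index sets: teams

**Theorem 1.** *Let $n\ge1$. Every $U\in n\cdot\mathrm{GN}$ is contained in a set $V\in n\cdot\mathrm{GN}$ such that $\Omega V$ lies in $\mathcal B_3$ and is not $\mathcal B_3$-complete.*

*Proof.* Put
$$\beta(p)=p+\max(\{0\}\cup\{\varphi_y(x)\mid x,y\le p,\ \varphi_y(x)\!\downarrow\}).$$
This function is nondecreasing and limiting recursive, and it eventually dominates every recursive function.

For a strategy $F$ let $s_F(g)=\sup_tF(g^t)$. For partial $g$ take the supremum over those $t$ for which $g^t$ is defined, with $\sup\emptyset=0$. Define
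$$H(F)=_{\rm df}\{g\in\mathcal R\mid s_F(g)<\infty\ \&\ \exists y\le\beta(s_F(g))\,[\varphi_y=g]\}.$$

**Lemma 1.** $L(F)\subseteq H(F)\in\mathrm{GN}$.

*Proof.* The inclusion is clear. The rest is the amalgamation of [8]. On $g^t$, compute the stage-$t$ approximation $b$ to $\beta(\max_{u\le t}F(g^u))$. Let $I$ be the set of $y\le b$ for which no computation of at most $t$ steps shows that $\varphi_y$ contradicts $g^t$. Output a program, depending only on $I$, which runs the programs of $I$ in parallel and returns the first answer.

On $g\in H(F)$ the set $I$ stabilizes. Its limit contains an index of $g$, and it contains only indices of subfunctions of $g$. ∎

Let $U\subseteq L(F_1)\cup\dots\cup L(F_n)$, and put $V=H(F_1)\cup\dots\cup H(F_n)$. For $z\in\Theta N$ we have $z\in\Omega V$ iff one of the following holds:

(a) $z\le s_{F_i}(\varphi_z)<\infty$ for some $i$;

(b) for some $i$ and some $p<z$, we have $s_{F_i}(\varphi_z)=p$ and $\varphi_z$ has an index $y\le\beta(p)$.

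In case (a), $z$ itself is the required small index. Condition (a) is $\Sigma_2$. Condition (b) is $\Pi_2$, since "$s_{F_i}(\varphi_z)=p$" is decidable in $\emptyset'$ and the quantifiers in front of "$\varphi_y=\varphi_z$" have $\emptyset'$-recursive bounds. Hence $\Omega V\in\mathcal B_3$.

**Lemma 2.** *If $X\le_m\Omega V$, then $X\cap B\in\mathcal B_2$ for some infinite recursive set $B$.*

*Proof.* Let $f$ be the reduction, and put $s_i(x)=s_{F_i}(\varphi_{f(x)})$. The relation $s_i(x)\ge r$ is recursively enumerable.

There are a recursive sequence $b_0<b_1<\dots$ and a constant $c$ such that, for each $i$, either $s_i(b_r)\le c$ for all $r$, or $s_i(b_r)\ge r$ for all $r$. To obtain them, treat $i=1,\dots,n$ in turn. If $s_i$ is bounded on a tail of the present sequence, pass to that tail. Otherwise search for a subsequence of the second kind. Both properties are inherited by subsequences.

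For large $r$ we have $f(b_r)\le\beta(r)$. For such $r$, a total $\varphi_{f(b_r)}$ belongs to $V$ iff either $s_i(b_r)<\infty$ for some $i$ of the second kind, or it is one of the finitely many members of $V$ with an index at most $\beta(c)$. For a total function, equality with a fixed recursive function is a $\Pi_1$ condition. So, apart from totality, the whole condition is $\Sigma_2$. ∎

Let $C_0,C_1,\dots$ be the standard enumeration of $\mathcal B_2$. Using $\emptyset'$, go through all pairs $\langle a,b\rangle$. Choose $x_{a,b}\in D_a$ larger than $\langle a,b\rangle$ and than all earlier choices, whenever such a number exists. The set
$$X=\{x_{a,b}\mid x_{a,b}\notin C_b\}$$
belongs to $\mathcal B_3$. If $D_a$ is infinite, then $X\cap D_a\ne C_b$ for every $b$. By Lemma 2, $X\not\le_m\Omega V$. ∎

The next two proofs use a common device. Finitely many predictors are given. A *worker* $\mu$ owns a string, which it may only extend. The union $h_\mu$ of its successive strings is partial recursive, uniformly in $\mu$, and it is either finite or total.

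The active workers form a chain. Each one after the first is the *child* of the preceding one, has the next *level*, and begins with the string of its parent. At each stage they act in turn, parents first. *Cancelling* a worker stops it and its descendants for good. A worker which is started and never cancelled is *permanent*.

A worker may *attack* a predictor $G$ that none of its ancestors is attacking. It then starts a child and searches, with the stage number as a bound, for an extension $\rho$ of its current string with $G(\rho)\!\downarrow$. If it finds one, it cancels the child and takes $\rho$ followed by $G(\rho)+1$ as its string. This ends the attack. Consequently:

(6) If $\mu$ ends infinitely many attacks on $G$, then $h_\mu\notin\Pr(G)$. If a permanent $\mu$ has an endless attack on $G$ and $h_\mu$ is finite, then no extension of $h_\mu$ belongs to $\Pr(G)$.

**Theorem 2.** *Let $n\ge2$ and $\emptyset\ne X\in\mathcal B_3$. There is a set $U\in n\cdot\mathrm{GN}$ such that*
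$$\Omega U\le_{\lim}X\times\Theta N\le_{\lim}\Omega V\qquad\text{whenever } U\subseteq V\in n\cdot\mathrm{GN}^\infty .$$

*Proof.* Write $X=(P_1-P_2)\cup P_3$ as in (3). For each $x$, and each code $e$ of a list of $n$ predictors, run a chain of workers of levels $1,\dots,n+1$. The first worker begins with the one-entry string $\langle x,e\rangle$. The rules are these.

1. A worker of level less than $n$ attacks the predictors available to it in cyclic order.
2. A worker of level $n$ appends a zero at each stage at which it is not attacking. At such a stage it also begins an attack on its one available predictor, provided $P_2$ has signalled for $x$ since its previous attack began (or since it was started).
3. A worker of level $n+1$ appends a zero at each stage.
4. Whenever $P_3$ signals for $x$, the worker of level $n-1$ copies the string of its child. It keeps the child and continues its attack.
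5. Suppose that a worker with string $\sigma$ is in an attack begun at stage $s$, and finds $\varphi_y(|\sigma|)\!\downarrow$ for some $y<s$ not yet treated in this attack. It *treats* $y$ by appending $\varphi_y(|\sigma|)+1$ and replacing its child by a new one.

Rule 5 applies finitely often in each attack. So an endless attack of a permanent worker $\mu$ has a last child, which is permanent. Furthermore:

(7) If this attack began at stage $s$, if $h_\mu$ is finite, and if a total $\varphi_z$ extends $h_\mu$, then $s\le z$.

Indeed, if $z<s$, then $z$ is eventually treated, and $h_\mu$ contradicts $\varphi_z$.

Let $U$ consist of the total functions $h_\mu$ from all these chains, except that a worker of level $n$ contributes its function only if $x\in X$.

(i) *Identification.* The strategies read $x$ and $e$ from $g(0)$ and simulate the chain. For $j<n$, strategy $j$ outputs an index of $h_\mu$ for the active worker $\mu$ of level $j$. Strategy $n$ does the same for the last active worker.

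This identifies every total function produced at a level other than $n$. A total function of level $n$ is identified by strategy $n-1$ if $x\in P_3$, by rule 4. It is identified by strategy $n$ if $x\notin P_2$, because its worker is then eventually childless. So $U\in n\cdot\mathrm{GN}$.

(ii) *The lower bound.* By (1), choose $e$ so that $V$ is covered by the sets $\Pr(G)$ for the $n$ predictors in list $e$. Given $x$, let $\mu$ be the last permanent worker. It has no endless attack, so $h_\mu$ is total.

Suppose that its level is not $n$. Then all its ancestors have finite final strings. (For level $n+1$, note that rule 4 copies only a part of the finite final string of level $n$.) Also, $\mu$ ends infinitely many attacks on each predictor available to it. By (6) we get $h_\mu\in U-V$, which is impossible.

So $\mu$ has level $n$, and an index $f(x)$ of $h_\mu$ can be found in the limit. If $x\in X$, then $h_\mu\in U$. If $x\in P_2-P_3$, then all ancestors have finite final strings and $\mu$ ends infinitely many attacks, so $h_\mu\notin V$. Therefore $X=P_1\cap f^{-1}(\Omega V)$, and (5) gives $X\times\Theta N\le_{\lim}\Omega V$.

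(iii) *The upper bound.* Given $z$, work with oracle $\emptyset'$. Reject if $\varphi_z(0)$ diverges. Otherwise it names a chain $\langle x,e\rangle$. Begin at the first worker of that chain. As long as the present worker has an endless attack begun at a stage $\le z$, pass to its last child. Let $\nu$ be the worker reached. We claim that
$$\varphi_z\in U\iff \varphi_z=h_\nu\text{ is total, and }x\in X\text{ in case }\nu\text{ has level }n.$$

The implication from right to left holds by definition. Conversely, let $\varphi_z\in U$, and let $\mu$ be the permanent worker of least level with $h_\mu=\varphi_z$. Its ancestors have finite final strings, so the descent reaches $\mu$ by (7).

If $\mu$ has no endless attack, then $\nu=\mu$. In this case $\mu$ is the only worker producing $\varphi_z$, and the claim follows. Otherwise $h_\mu$ can be total only through rule 4. Then $x\in P_3\subseteq X$, and the last child of $\mu$ produces the same function and has no endless attack. So $\nu$ is $\mu$ or this child, and the claim follows again.

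We have computed from $z$ a $\Pi_2$ condition and a number whose membership in $X$ is required. Where there is no requirement on $X$, use a fixed element of $X$. This gives $\Omega U\le_{\lim}X\times\Theta N$. ∎

**Conclusion 1.** *For every $n\ge2$ we have $\mathrm{Sp}_{\lim}(n\cdot\mathrm{GN})=[\mathcal B_3]$. The spectrum $\mathrm{Sp}(n\cdot\mathrm{GN})$ contains no complete degree of $\mathcal B_k$, $k\ge3$, or of $\Sigma_3$.*

Here Theorem 2 gives the inclusion $\supseteq$. The other assertions follow from Theorem 1 and (5).

The third level is already needed for two of Klette's examples,
$$V_0=\{g\in\mathcal R\mid\varphi_{g(0)}=g\},\qquad U_1=\{g\in\mathcal R\mid g=_{\rm a.e.}0^\omega\},$$
and additional strategies do not help. The non-union theorem [1], [3] says that $V_0\cup U_1\notin\mathrm{GN}$. Since $\Omega L(F)\in\mathcal B_2$, the following statement is stronger.

**Theorem 3.** *If $V_0\cup U_1\subseteq V\in\mathscr T$, then $\Omega V\notin\mathcal B_2$.*

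*Proof.* Suppose that $V\subseteq\Pr(G_1)\cup\dots\cup\Pr(G_m)$ and $\Omega V=P-Q$ with $P,Q\in\Pi_2$. We run one chain, with levels $0,\dots,m+1$. By the recursion theorem, the construction may use an index $z_\mu$ of each $h_\mu$.

A worker $\mu$ *pads* as follows. With all other activity suspended, it searches for a signal of $P$ for $z_\mu$ at a stage beyond the current one, and it appends a zero for each stage tried. Padding always ends. Otherwise $h_\mu\in U_1\subseteq V$, so $z_\mu\in P$ and a signal would be found.

The worker of level 0 begins with the string whose only entry is its own index. It starts a child and never attacks. Every other worker alternates padding with attacks on the available predictors, taken in cyclic order. If none is available, it only pads.

There is one more rule. Suppose $Q$ signals for $z_\mu$, where $\mu$ is active and has a parent $\lambda$. Then $\lambda$ copies the string of $\mu$ and pads, and $\mu$ copies the result. If $\mu$ has a child, it is replaced by a new one.

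We claim that $z_\mu\notin Q$ for every permanent $\mu$ of positive level. Take a counterexample of least level, with parent $\lambda$. Then $h_\lambda=h_\mu$ is total and $z_\lambda\in P$. If $\lambda$ has level 0, then $h_\lambda\in V_0$. Otherwise $z_\lambda\in P-Q$. In both cases $h_\mu\in V$, contrary to $z_\mu\in Q$.

Now let $\mu$ be the last permanent worker. By the claim, its ancestors have finite final strings. Also, $\mu$ has no endless attack, since such an attack would have a permanent child. So $\mu$ pads infinitely often, and $z_\mu\in P-Q$. But (6) gives $h_\mu\notin V$, a contradiction. ∎

## 3. Index sets: anomalies and behaviourally correct identification

For $X\in\Sigma_3$ fix a recursive $q$ such that $x\in X$ iff $D_{q(x)}$ is cofinite [13].

Call a string $\sigma a$, where $a\in N$, *good* if there is no $y\le|\sigma|$ with $\varphi_y(|\sigma|)=a$. Goodness is a $\Pi_1$ property, and:

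(8) For each $\sigma$, the string $\sigma a$ is good for almost all $a$. If $\varphi_z$ extends a good string $\nu$, then $|\nu|\le z$.

**Theorem 4.** *Let $\emptyset\ne X\in\Sigma_3$. There is a set $U\in\mathrm{GN}^*$ such that*
$$\Omega U\le_{\lim}X\times\Theta N\le_{\lim}\Omega V\qquad\text{whenever }U\subseteq V\in\mathrm{GN}^\infty.$$

*Proof.* For each $x$ and each predictor $G$ with code $e$ we enumerate a partial function $\psi$ in rounds. At the beginning of a round, $\psi$ is a string $\sigma$. Initially it has the single entry $\langle x,e\rangle$.

During the round, put $\psi(|\sigma|+1+j)=0$ whenever $j$ is found in $D_{q(x)}$. At the same time search for a string $\rho\supseteq\sigma$, compatible with the present $\psi$, such that $\psi(|\rho|)$ is still undefined and $G(\rho)\!\downarrow$. If one is found, extend $\psi$ to a string which begins with $\rho$ followed by $G(\rho)+1$, and start the next round.

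If all rounds end, put the total function $\psi$ into $U$. If the round with string $\sigma$ is endless and $x\in X$, put $\sigma a0^\omega$ into $U$ for every good $\sigma a$. Each member $g$ of $U$ agrees almost everywhere with the function $\psi$ named by $g(0)$. So $U\in\mathrm{GN}^*$.

Let $U\subseteq V\subseteq\Pr(G)$. For this $G$ and any $x$, some round is endless, since otherwise $\psi\in U-\Pr(G)$. Its string $\sigma$ and a good $\sigma a$ can be found with $\emptyset'$. If $x\in X$, then $\sigma a0^\omega\in U$. If $x\notin X$, then $G(\sigma a0^j)$ diverges for each of the infinitely many $j\notin D_{q(x)}$, and so $\sigma a0^\omega\notin V$. With (5) this gives the lower bound.

For the upper bound, let $\varphi_z(0)=\langle x,e\rangle$. Decide with $\emptyset'$ whether a round with $|\sigma|<z$ is endless. If not, then by (8) we have $\varphi_z\in U$ iff $\varphi_z=\psi$ is total. If so, then $\varphi_z\in U$ iff $x\in X$ and $\varphi_z=\sigma a0^\omega$ with $\sigma a$ good. Apart from "$x\in X$", both conditions are $\Pi_2$. ∎

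For $\mathrm{GN}^\infty$ a stronger result holds. The reduction becomes recursive, and it works against teams of every size.

**Theorem 5.** *Let $\emptyset\ne X\in\Sigma_3$. There is a set $U\in\mathrm{GN}^\infty$ such that*
$$\Omega U\le_{\lim}X\times\Theta N\le_1\Omega V\qquad\text{whenever }U\subseteq V\in\mathscr T.$$

*Proof.* We enumerate a predictor $M$ for $U$, using a tree of workers in place of a chain. At a given time, $M$ *contradicts* a string $\rho$ if, for some proper initial segment $\xi$ of $\rho$, the value $M(\xi)$ is already defined and differs from $\rho(|\xi|)$. The string $\rho$ is *open* if $M$ does not contradict it and $M(\rho)$ is not yet defined.

The following construction is run for every code $e$ of a finite list $G_1,\dots,G_m$ of predictors. All its strings begin with $e$, so different lists do not interfere.

A *family* $(\sigma,A)$, where $A\subseteq\{1,\dots,m\}$, consists of workers with the *names* $\sigma a$, $a\in N$. They are started one by one for as long as the family is not cancelled. The name of a worker is its initial string, and its *parameter* is $\pi_1(a)$. In the first family, $\sigma$ has the single entry $e$ and $A=\emptyset$.

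A worker of the family $(\sigma,A)$ repeats the following cycle.

1. It declares its current string to be its next *gap*, and appends 0. Its gaps are numbered $0,1,\dots$.
2. It attacks each $G_i$ with $i\notin A$ in turn. If its string is $\tau$, it starts the family $(\tau,A\cup\{i\})$ and searches for a currently open $\rho\supseteq\tau$ with $G_i(\rho)\!\downarrow$. On finding one, it cancels that family and all descendants. It chooses $v\ne G_i(\rho)$ larger than all numbers used so far and takes $\rho v$ as its string. For $\tau\subseteq\xi\subseteq\rho$ it defines $M(\xi)$ to be the entry following $\xi$ in $\rho v$.

In addition, an active worker with parameter $x$ *fills* its $j$-th gap $\eta$, by defining $M(\eta)=0$, once $j$ has been found in $D_{q(x)}$.

**Lemma 3.** *The predictor $M$ is well defined, and no name is used twice. At no time does $M$ contradict the string of an active worker. At a gap of an active worker, $M$ can become defined only by filling.*

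*Proof.* We argue by induction on time. Names in one family are incomparable. They properly extend the string of the parent, which does not change while the family is active. Hence, while a worker is active, only it and its descendants define $M$ on extensions of its name. Its descendants do so only strictly above its current string.

When a worker is started, declares a gap or begins an attack, $M$ is undefined on all extensions of its string, and no earlier name properly extends that string. This property passes from the beginning of an attack to each child, and it survives the appending of 0. After an attack it is restored by the choice of $v$.

So names are not repeated, and $M$ is undefined at a new gap. Later attacks of the worker and its descendants take place strictly above the gap. Filling the gap agrees with every active string that passes through it. Finally, the definitions made at the end of an attack agree with the earlier ones because $\rho$ is open. After the cancellation, the only active string they concern is $\rho v$, which $M$ does not contradict. ∎

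Let $U$ consist of all total $h_\nu$ such that the name $\nu$ is good and its parameter lies in $X$.

(i) *Identification.* Let $h_\nu\in U$. Every initial segment of $h_\nu$ which extends $\nu$ is either a gap or receives the correct value of $M$ at the end of an attack. Almost all gaps are filled. So $U\subseteq\Pr(M)$, and $U\in\mathrm{GN}^\infty$ by (1).

(ii) *The lower bound.* Choose $e$ with $V\subseteq\Pr(G_1)\cup\dots\cup\Pr(G_m)$. Among the families for $e$ which are started and never cancelled, fix one, $(\sigma,A)$, with $|A|$ as large as possible. Every attack of its workers ends, since an endless one would give such a family with larger $A$. Hence all the functions $h_{\sigma a}$ are total, and none of them belongs to $\Pr(G_i)$ for $i\notin A$.

Let $i\in A$. Then an ancestor has an endless attack on $G_i$ from an initial segment of $\sigma$. By Lemma 3, a gap of the worker $\sigma a$ which is never filled remains open. Therefore $G_i$ diverges on it. If $\pi_1(a)\notin X$, there are infinitely many such gaps, so $h_{\sigma a}\notin\Pr(G_i)$.

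By (8) there is a $w$ such that $\sigma\langle x,w\rangle$ is good for every $x$. Take an injective recursive $f$ with $\varphi_{f(x)}=h_{\sigma\langle x,w\rangle}$. Then:

(9) Every $\varphi_{f(x)}$ is total. It belongs to $U$ if $x\in X$, and it lies outside $V$ if $x\notin X$.

With (5) this gives $X\times\Theta N\le_1\Omega V$.

(iii) *The upper bound.* Given $z$, use $\emptyset'$ to find the longest initial segment $\nu$ of $\varphi_z$, of length at most $z$, which names a permanent worker. Reject if there is none, or if $\nu$ is not good.

Suppose that a worker $\mu$ puts $\varphi_z$ into $U$. Then $\mu$ is permanent, and $|\mu|\le z$ by (8). All attacks of $\mu$ end, so it has no permanent descendant. The names of two permanent workers are comparable only if one worker descends from the other. Thus $\nu=\mu$.

It follows that $\varphi_z\in U$ iff $z$ is not rejected, $\varphi_z=h_\nu$ is total, and the parameter of $\nu$ lies in $X$. This is a limiting recursive reduction to $X\times\Theta N$. ∎

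**Conclusion 2.** *For every $n\ge1$,*
$$\mathrm{Sp}_{\lim}(\mathrm{GN}^*)=\mathrm{Sp}_{\lim}(n\cdot\mathrm{GN}^\infty)=[\Sigma_3].$$
*The complete 1-degrees of all $\mathcal B_k$, $k\ge1$, and of $\Sigma_3$ belong to $\mathrm{Sp}(n\cdot\mathrm{GN}^\infty)$.*

The equalities follow from (4), (5) and Theorems 4 and 5. If $X$ is complete for one of the classes named, the set $\Omega U$ of Theorem 5 lies in that class. Hence $\Omega U\le_1X\le_1\Omega V$.

There is also a consequence for the cost of identification. For $\varphi_z\in L(F)$, the point of convergence can be computed from $z$ with oracle $\emptyset''$. For $\mathrm{GN}^\infty$, even the number of errors may have no such bound, whichever strategy is chosen.

**Conclusion 3.** *There is a set $U\in\mathrm{GN}^\infty$ with the following property. Suppose that a strategy $F$ makes at most $b(z)$ false hypotheses on each $\varphi_z\in U$, where $b\in\mathcal F$. Then $\emptyset'''\le_Tb\oplus\emptyset''$.*

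*Proof.* Apply Theorem 5 to a $\Sigma_3$-complete $X$, and apply (9) to $V=L^\infty(F)$. Then $x\in X$ iff $F$ makes at most $b(f(x))$ false hypotheses on $\varphi_{f(x)}$. Once $b(f(x))$ is known, this is a $\Pi_2$ question. ∎

## 4. Function sets

Klette's second measure classifies the identifying functionals. It gives no information beyond $\mathrm{GN}$, because a Friedberg numbering yields a $\Pi_2^{\rm(fn)}$ functional identifying all of $\mathcal R$. We therefore classify the identified sets. We say that $V\subseteq\mathcal R$ is *at level* $\Gamma$ if $V=\mathcal R\cap A$ for some $A\in\Gamma$.

For $\mathrm{GN}^*$ and $n\cdot\mathrm{GN}^\infty$, the level $\Sigma_3^{\rm(fn)}$ suffices by (4). A set at level $\Pi_3^{\rm(fn)}$ has a $\Pi_3$ index set, so Theorems 4 and 5, with $X$ complete, exclude the dual level. It remains to treat teams.

Put $\mathscr K_{2n}=n\cdot\mathrm{GN}$. Let $\mathscr K_{2n+1}$ consist of the unions of $n$ sets from $\mathrm{GN}$ and one set from $\mathrm{GN}_e$. Klette's two types are $\mathscr K_1$ and $\mathscr K_2$.

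**Theorem 6.** *Let $k\ge1$.*

(a) *Every set in $\mathscr K_k$ has a superset in $\mathscr K_k$ at level $\mathcal B_k^{\rm(fn)}$.*

(b) *There is a set $U\in\mathscr K_k$ with no superset $V\in\mathscr T$ such that $\mathcal R-V$ is at level $\mathcal B_k^{\rm(fn)}$.*

*Proof.* (a) We have $g\in L(F)$ iff $F$ converges on $g$ and
$$\forall t\,\forall x\,\big[\exists u>t\,[F(g^u)\ne F(g^t)]\ \vee\ \varphi_{F(g^t)}(x)\!\downarrow=g(x)\big].$$
The first condition is $\Sigma_2^{\rm(fn)}$ and the second is $\Pi_2^{\rm(fn)}$.

By [10, Theorem 4], $\mathrm{GN}_e$ consists of the subsets of the sets $\{g\mid A(g)\!\downarrow\ \&\ \varphi_{A(g)}=g\}$, where $A$ is a $\Sigma_1^{\rm(fn)}$ functional. These sets are $\Pi_2^{\rm(fn)}$. Taking unions gives (a).

(b) Let $n=\lfloor k/2\rfloor$. Through a recursive bijection, regard each value $g(x)$ as a tuple $(g_0(x),\dots,g_n(x))$. For $1\le j\le n$ put
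$$S_j=\{g\in\mathcal R\mid\lim\nolimits_xg_j(x)\text{ exists and is an index of }g\}\in\mathrm{GN}.$$
Let $U=S_1\cup\dots\cup S_n$, with $V_0$ added if $k$ is odd. Then $U\in\mathscr K_k$.

A *cone of width* $j\le n$ is a set
$$C(\sigma;a_1,\dots,a_j)=\{g\in\mathcal F\mid g\supseteq\sigma\ \&\ g_i(x)=a_i\text{ for }1\le i\le j,\ x\ge|\sigma|\}.$$
Its *strings* are the initial segments of its members that extend $\sigma$. In the next two lemmas, $P=\bigcap_lO_l$ is a $\Pi_2^{\rm(fn)}$ set, where the $O_l$ are uniformly effectively open.

**Lemma 4.** *If $P$ is dense in a cone $C$, then $\mathcal R\cap P\cap C\notin\mathscr T$.*

*Proof.* Let finitely many predictors be given. Shrink $C$, keeping its width, until each predictor is either undefined on all strings of $C$, or defined on a dense set of them. Now build a recursive member of $C$. In step $l$, search for a proper extension which ensures membership in $O_l$. Then, for each predictor of the second kind, search for an extension on which it converges, and append a different value. This is possible because coordinate 0 is free. The resulting function lies in $P$ and is predicted by none of the given predictors. ∎

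**Lemma 5.** *If $C$ has width $j<n$ and $P\cap C\cap S_{j+1}=\emptyset$, then some cone of width $j+1$ inside $C$ is disjoint from $P$. If $P\cap V_0=\emptyset$, then some cone of width $0$ is disjoint from $P$.*

*Proof.* Let $C=C(\sigma;a_1,\dots,a_j)$. By the recursion theorem there is a program $a$ which begins with $\sigma$ and successively searches, among the strings of $C(\sigma;a_1,\dots,a_j,a)$, for proper extensions ensuring membership in $O_0,O_1,\dots$. If all searches succeeded, we would have $\varphi_a\in P\cap C\cap S_{j+1}$. So one search fails, and the string reached defines the required cone.

For the second assertion, let $a$ begin with the one-entry string $a$ and search without restriction. ∎

Suppose that $U\subseteq V\in\mathscr T$, and that $P_1\supseteq\dots\supseteq P_k$ describe $\mathcal R-V$ as in (3). Put $P_0=\mathcal F$ and $P_{k+1}=\emptyset$. Beginning with the cone $\mathcal F$, we pass for $r=k,k-1,\dots,0$ from a cone $C$ disjoint from $P_{r+1}$ to a cone disjoint from $P_r$.

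If $r$ is even, then $\mathcal R\cap P_r\cap C\subseteq V$. By Lemma 4, $P_r$ is not dense in $C$, so a subcone of the same width avoids it.

If $r$ is odd, then $P_r\cap C\cap U=\emptyset$, and we apply Lemma 5. We use its second assertion if $r=k$, and its first assertion otherwise. The first is needed exactly $n$ times, so the width never exceeds $n$.

At the end we have a cone disjoint from $\mathcal F$, which is absurd. ∎

Theorem 6 contains Smith's theorem [14] that $n+1$ strategies are stronger than $n$. Theorem 1 shows that the level of the index sets cannot detect this hierarchy. In fact the collapse in Theorem 1 depends only on the form of definition given in part (a).

**Conclusion 4.** *If $V\in\mathscr T$ is at some level $\mathcal B_k^{\rm(fn)}$, then $V$ has a superset in $\mathscr T$ with index set in $\mathcal B_3$. Consequently, some set in $\mathrm{GN}^\infty$ has its index set in $\mathcal B_4$ but has no superset in $\mathscr T$ at any level $\mathcal B_k^{\rm(fn)}$.*

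*Proof.* Write $V=\mathcal R\cap\bigcup_i(P_i-Q_i)$, a finite union with $P_i,Q_i\in\Pi_2^{\rm(fn)}$. Choose strategies $F_i$ such that $s_{F_i}(g)<\infty$ iff $g\notin Q_i$. By Lemma 1, the set $V\cup\bigcup_iH(F_i)$ belongs to $\mathscr T$. Its index set is described by conditions (a) and (b) in the proof of Theorem 1, with "or $\varphi_z\in P_i$" added to the last clause of (b). So it lies in $\mathcal B_3$.

For the second assertion, apply Theorem 5 to a $\mathcal B_4$-complete set $X$. ∎
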